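# Ridge Regression: A Short Proof of the Representation Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Liu and Dobriban that represents the ridge estimator through the population covariance, the true parameter and the noise. Its published proof imports a deterministic equivalent for the sample resolvent. We prove the theorem from scratch, including that equivalent, after correcting an interchange of two coefficients in the printed statement. We move from the deterministic resolvent to the random one in $n$ equal steps, each of which inserts one datapoint, and control the error by a single Gronwall inequality. No approximate fixed point equation is derived, and no stability estimate for it is needed. The argument uses $4+\delta$ moments and allows population covariances of unbounded norm.

## 1 Introduction

When the number of features $p$ is comparable to the number of datapoints $n$, the sample covariance $\hat\Sigma$ is far from the population covariance $\Sigma$. Ridge regression can still be described in terms of $\Sigma$. Liu and Dobriban (2020, Theorem 2.1) express this by a representation of the estimator, valid for every bounded linear combination of its coordinates. All of the difficulty lies in the approximation
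$$(\hat\Sigma+\lambda I)^{-1}\approx(c\Sigma+\lambda I)^{-1},\tag{1}$$
where $c$ solves a scalar fixed point equation. They take (1) from Rubio and Mestre (2011), and its derivative in $\lambda$ from Dobriban and Sheng (2020).

Here we give a direct proof. We regard $c\Sigma$ as $n$ copies of $c\Sigma/n$, and exchange these one at a time for the rank-one terms of $\hat\Sigma$. The fixed point equation says that the first exchange has no drift, to leading order. The drift of every later exchange is bounded by the error accumulated so far, so Gronwall's inequality finishes the proof. We use only the Sherman–Morrison formula and textbook moment inequalities.

Most proofs of (1) and its relatives leave out one datapoint, derive an approximate self-consistent equation, and compare its solution with the exact one. Examples are Serdobolskii (2007), Hachem et al. (2013) and Louart (2026). Yaskov (2016) gives a short version for the normalized trace with isotropic data, which does not cover the bilinear forms needed here. Stark and Dörnemann (2026) give a counterexample to an averaging lemma used by Rubio and Mestre. They then reprove (1) almost surely, for bounded $\|\Sigma\|$ and eight moments.

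The closest works in method are Cheng and Montanari (2024) and Cheng (2026), which also trade multiples of $\Sigma$ for datapoints. The first chooses the multiples adaptively from the data. The second defines them self-consistently and then proves that they are nearly equal. Adding datapoints one at a time goes back to Marchenko and Pastur (1967), and our path is a discrete analogue of the method of characteristics (e.g., von Soosten and Warzel, 2019). Our contribution is to fix equal steps in advance, and to treat the trace and the bilinear forms in one closed inequality. For unbounded $\|\Sigma\|$ we add a barrier argument, whose idea is due to Batson et al. (2012) and Srivastava and Vershynin (2013).

Section 2 states the representation and explains the correction. Section 3 introduces the interpolation and compares it with earlier proofs. Complete proofs are in the Appendix.

## 2 Ridge regression

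Consider the linear model $Y=X\beta+\varepsilon$, where $X$ is $n\times p$ and $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$ is independent of $X$. For a fixed $\lambda>0$, the ridge estimator is
$$\hat\beta=(\hat\Sigma+\lambda I)^{-1}X^\top Y/n,\qquad \hat\Sigma=X^\top X/n.$$
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\preceq$ for the positive semidefinite order. The empirical spectral distribution (ESD) of a symmetric matrix is the uniform distribution on its eigenvalues, counted with multiplicity.

We use the notion of equivalence of Liu and Dobriban. Random vectors satisfy $v_n\asymp v_n'$ if $w_n^\top(v_n-v_n')\to0$ almost surely for all test vectors $w_n$ with $\limsup\|w_n\|<\infty$ almost surely. The $w_n$ may be deterministic, or random and independent of $(v_n,v_n')$.

For a positive definite $\Sigma$, let
$$\phi(s)=s+\frac sn\operatorname{tr}\left[\Sigma(s\Sigma+\lambda I)^{-1}\right],\qquad s\ge0.$$
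This function is continuous and strictly increasing, with $\phi(0)=0$ and $\phi(1)>1$. Hence there is a unique $c=c(n,p,\Sigma,\lambda)\in(0,1)$ with
$$\phi(c)=1.\tag{2}$$
Let $c'$ be the derivative of $c$ with respect to $-\lambda$. Implicit differentiation gives
$$c'=-\frac c\lambda\cdot\frac r{1+r},\qquad r=\frac\lambda n\operatorname{tr}\left[\Sigma(c\Sigma+\lambda I)^{-2}\right].\tag{3}$$
We apply the following functions to $\Sigma$ through its eigenvalues:
$$A(x,\lambda)=\frac{(c+c')x}{(cx+\lambda)^2},\qquad B(x,\lambda)=\frac{cx}{cx+\lambda},\qquad V(x,\lambda)=\frac{(c+\lambda c')x}{(cx+\lambda)^2}.$$
Since $|c'|\le c/\lambda$ and $cx/(cx+\lambda)^2\le1/(4\lambda)$, all three are bounded by constants depending only on $\lambda$, and $V\ge0$.

**Theorem 2.1 (Representation).** *Let $X=U\Sigma^{1/2}$, where the entries of $U$ are iid from a fixed law with mean zero, variance one and a finite moment of order $4+\delta$, for some $\delta>0$. Let $\Sigma=\Sigma_p$ be deterministic and positive definite, with ESD converging weakly to a probability distribution $F$. Let $p/n\to\gamma\in(0,\infty)$, and let $\beta=\beta_p$ be deterministic with $\limsup\|\beta\|<\infty$. Then*
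$$\hat\beta\asymp B(\Sigma,\lambda)\,\beta+A(\Sigma,\lambda)\,\sigma\,\frac Z{p^{1/2}}\tag{4}$$
*for every $Z\sim\mathcal N(0,I_p)$ on the same probability space, in particular for one that depends only on $\varepsilon$. The same holds with $A(\Sigma,\lambda)$ replaced by any deterministic matrices of bounded norm.*

We make three comments on the statement.

1. **The order of the coefficients.** Liu and Dobriban print (4) with $A$ multiplying $\beta$ and $B$ multiplying $Z$. This is a misprint, since their proof obtains $B$ as the coefficient of $\beta$. The printed order cannot hold. Take $\Sigma=I$, $p=n$, $\lambda=1/2$ and $\beta=e_1$. Then $c=1/2$ and $c'=-1/3$, so (4) gives $\hat\beta_1\to1/2$, whereas the printed order gives $1/6$.

2. **The assumptions.** The original theorem asks for more than eight moments, and for $F$ to have compact support away from zero. Our assumptions are weaker. Neither version bounds $\|\Sigma\|$, because $o(p)$ eigenvalues can be arbitrarily large without affecting $F$. Our proof covers such eigenvalues.

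3. **The noise term.** A bounded linear combination of the noise has size $n^{-1/2}$, so the relation $\asymp$ cannot identify its coefficient. The original proof also computes the covariance of the noise on that finer scale. The next theorem recovers this, so that nothing in their argument is lost.

**Theorem 2.2 (Covariance of the noise).** *Under the conditions of Theorem 2.1, for all deterministic sequences $v,w$ of bounded norm,*
$$n\,w^\top\operatorname{Cov}(\hat\beta\mid X)\,v-\sigma^2w^\top V(\Sigma,\lambda)\,v\to0\quad\text{almost surely.}$$

Given $X$, the estimator is Gaussian. Its covariance is therefore matched by taking $[(p/n)V(\Sigma,\lambda)]^{1/2}$ as the coefficient of $\sigma Z/p^{1/2}$, a choice that Theorem 2.1 allows.

## 3 Interpolation

Both theorems follow from a quantitative form of (1). Write
$$G=(\hat\Sigma+\lambda I)^{-1},\qquad Q=(c\Sigma+\lambda I)^{-1},\qquad q=2+\delta/2.$$
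Since $q>2$, the bound below is summable in $n$.

**Theorem 3.1 (Resolvent equivalent).** *Under the conditions of Theorem 2.1, for every $\eta>0$,*
$$\sup_{\|w\|\le1}\mathbb P\left(|w^\top(G-Q)w|>\eta\right)=O(n^{-q/2}).$$

**Setup.** Let $u_1,\dots,u_n$ be the rows of $U$, viewed as column vectors. Put $D=\lambda\Sigma^{-1}$ and $W_k=n^{-1}\sum_{i\le k}u_iu_i^\top$. Our path is
$$R_k=\left(D+W_k+c\,(1-k/n)I\right)^{-1},\qquad0\le k\le n.$$
Its endpoints are the two resolvents up to a change of coordinates, and (2) is a statement about its starting point:
$$D^{1/2}R_0D^{1/2}=\lambda Q,\qquad D^{1/2}R_nD^{1/2}=\lambda G,\qquad\frac1c=1+\frac{\operatorname{tr}R_0}n.\tag{5}$$
Step $k$ removes $cI/n$ and inserts $u_ku_k^\top/n$. Between these two operations the resolvent is
$$H_k=\left(D+W_{k-1}+c\,(1-k/n)I\right)^{-1},\qquad1\le k\le n.$$
It depends only on $u_1,\dots,u_{k-1}$. We need these matrices to stay bounded.

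**Lemma 3.2 (Boundedness of the path).** *Under the conditions of Theorem 2.1, there is a constant $L\ge1$ with $\mathbb P(\max_k\|H_k\|>L)=O(n^{-q/2})$.*

If $\|\Sigma\|$ is bounded, as is usually assumed for (1), the lemma is immediate from $H_k\preceq D^{-1}=\Sigma/\lambda$. Its proof in Section A.4 is needed only for outlying eigenvalues.

**Structure of the proof.** The proof of Theorem 3.1 is in Section A.3. Removing $cI/n$ raises the resolvent by about $cH_k^2/n$. Inserting $u_k$ lowers it, on average, by about $H_k^2/(n+\operatorname{tr}H_k)$. By (5), these cancel when $\operatorname{tr}H_k=\operatorname{tr}R_0$. The drift of any quadratic form is thus controlled by the change in the trace. The trace is itself a sum of quadratic forms, so the estimate closes.

**Comparison with earlier proofs.** A leave-one-out proof has three tasks. It shows that $G$ concentrates around $\mathbb EG$, compares $\mathbb EG$ with a resolvent containing an unknown scalar, and identifies that scalar through the stability of the fixed point equation. The decomposition in Hachem et al. (2013) displays these three terms. Stark and Dörnemann (2026) first estimate the bias and fluctuation of a trace, and then prove an averaging bound for dependent quadratic forms. The interpolations of Cheng and Montanari (2024) and Cheng (2026) must construct their path and then locate its endpoint.

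Here the path is explicit and both endpoints are exact. There is no unknown scalar, no separate theorem for the trace, and no averaging lemma. One recursion, inequality (12) below, replaces these steps. The cited works do prove more in other directions, such as complex spectral parameters, sharper rates for traces, or dimension-free bounds. Gronwall's inequality also gives poor constants as $\lambda\to0$. Neither point affects the representation theorem, in which $\lambda$ is fixed.

## A Appendix

We write $\mathbb E_k$ for expectation given $u_1,\dots,u_k$. The letter $C$ denotes constants that do not depend on $n$, $k$ or the test vector $w$.

We use two standard estimates. First, for martingale differences $\xi_k$ and $\ell\ge2$, the inequality of Burkholder (1973) followed by Minkowski's inequality gives
$$\Big\|\sum_k\xi_k\Big\|_{L^\ell}\le C_\ell\Big\|\Big(\sum_k\xi_k^2\Big)^{1/2}\Big\|_{L^\ell}\le C_\ell\Big(\sum_k\|\xi_k\|_{L^\ell}^2\Big)^{1/2}.\tag{6}$$
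In particular, a row $u$ of $U$ satisfies $\|b^\top u\|_{L^{2q}}\le C\|b\|$ for every fixed vector $b$.

Second, let $\mu=\max(3,\mathbb EU_{11}^4)$. For a fixed symmetric $M$ we have $\mathbb E\,u^\top Mu=\operatorname{tr}M$, and expanding the square gives
$$\operatorname{Var}(u^\top Mu)=(\mathbb EU_{11}^4-1)\sum_iM_{ii}^2+2\sum_{i\ne j}M_{ij}^2\le(\mu-1)\operatorname{tr}M^2.\tag{7}$$

### A.1 Proof of Theorem 2.1

Let $N$ be $A(\Sigma,\lambda)$, or any other deterministic matrix of bounded norm. Since $G\hat\Sigma=I-\lambda G$ and $B(\Sigma,\lambda)=I-\lambda Q$, the difference between the two sides of (4) is
$$\zeta_n=\lambda(Q-G)\beta+\frac{GX^\top\varepsilon}n-\frac{\sigma NZ}{p^{1/2}}.$$
Take the inner product of each term with a fixed $w$, where $\|w\|\le1$.

For the first term, $w^\top(Q-G)\beta$ is one quarter of the difference of the quadratic forms of $Q-G$ at $w+\beta$ and at $w-\beta$. Both vectors are bounded, so Theorem 3.1 applies. Given $X$, the second term is centered Gaussian with variance $\sigma^2w^\top G\hat\Sigma Gw/n\le\sigma^2/(4\lambda n)$. The third is centered Gaussian with variance at most $\sigma^2\|N\|^2/p$. A union bound therefore gives, for every $\eta>0$,
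$$\sum_n\ \sup_{\|w\|\le1}\mathbb P\left(|w^\top\zeta_n|>\eta\right)<\infty.$$
If $w_n$ is deterministic or independent of $\zeta_n$, conditioning on it shows that $\sum_n\mathbb P(|w_n^\top\zeta_n|>\eta\|w_n\|)<\infty$. By the Borel–Cantelli lemma, $w_n^\top\zeta_n\to0$ almost surely whenever $\limsup\|w_n\|<\infty$ almost surely. ∎

### A.2 Proof of Theorem 2.2

By polarization and scaling we may take $v=w$ with $\|w\|\le1$. Let $c(t)$ solve (2) with $t$ in place of $\lambda$, and put $\kappa(t)=t/c(t)$. Define
$$f(t)=t\,w^\top(\hat\Sigma+tI)^{-1}w,\qquad g(t)=t\,w^\top(c(t)\Sigma+tI)^{-1}w=\kappa(t)\,w^\top(\Sigma+\kappa(t)I)^{-1}w.$$
Then $f'(\lambda)=w^\top G\hat\Sigma Gw$ and $g'(\lambda)=w^\top V(\Sigma,\lambda)w$. Since $n\operatorname{Cov}(\hat\beta\mid X)=\sigma^2G\hat\Sigma G$, we must show that $f'(\lambda)-g'(\lambda)\to0$.

Equation (2) reads $t=\kappa-n^{-1}\operatorname{tr}[\kappa\Sigma(\Sigma+\kappa I)^{-1}]$. The right side is convex in $\kappa$ and vanishes at zero, so it is strictly increasing where it is positive. Its inverse $\kappa(t)$ is therefore concave. As $g$ is an increasing concave function of $\kappa$, it is concave in $t$.

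For $0<h\le\lambda/2$, it follows that $g'(\lambda)$ lies between the difference quotients of $g$ on $[\lambda-h,\lambda]$ and on $[\lambda,\lambda+h]$. Also $|f''(t)|\le2/t^2$, so both difference quotients of $f$ are within $4h/\lambda^2$ of $f'(\lambda)$. Hence
$$|f'(\lambda)-g'(\lambda)|\le\frac{4h}{\lambda^2}+\frac2h\max_{t\in\{\lambda-h,\lambda,\lambda+h\}}|f(t)-g(t)|.$$
For fixed $h$, the maximum tends to zero almost surely, by Theorem 3.1 and the Borel–Cantelli lemma. Now let $h\to0$ along a sequence. ∎

### A.3 Proof of Theorem 3.1

Take $L$ from Lemma 3.2. Let $\tau$ be the largest $k\in\{0,\dots,n\}$ such that $\|H_j\|\le L$ for all $1\le j\le k$. The event $\{k\le\tau\}$ is determined by $u_1,\dots,u_{k-1}$. For bounded $\|\Sigma\|$, one can simply take $\tau=n$.

Fix $w$ with $\|w\|\le1$. We follow the quadratic forms of $R_k$ at the $p+1$ vectors $a\in\{e_1,\dots,e_p,D^{1/2}w\}$. Set
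$$S_k(a)=a^\top\left(R_0-R_{\min(k,\tau)}\right)a,\qquad y_k=\max_a\|S_k(a)\|_{L^q}.$$

**One step.** Let $d_k=(1+u_k^\top H_ku_k/n)^{-1}\in(0,1]$. The Sherman–Morrison formula, and the resolvent identity applied twice, give
$$R_k=H_k-\frac{d_k}nH_ku_ku_k^\top H_k,\qquad R_{k-1}=H_k-\frac cnH_kR_{k-1}=H_k-\frac cnH_k^2+\frac{c^2}{n^2}H_kR_{k-1}H_k.$$
The increment $\Delta_k=S_k(a)-S_{k-1}(a)$ vanishes if $k>\tau$. On $\{k\le\tau\}$, with $b=H_ka$, it equals
$$\Delta_k=\frac{d_k(b^\top u_k)^2-c\|b\|^2}n+\frac{c^2}{n^2}\,b^\top R_{k-1}b.\tag{8}$$

On this event $a^\top H_ka\le L$. This is clear for $a=e_j$, and follows from $H_k\preceq D^{-1}$ for $a=D^{1/2}w$. Therefore $\|b\|^2\le L\,a^\top H_ka\le L^2$. Since $R_{k-1}\preceq H_k$, the last term of (8) lies in $[0,L^3/n^2]$. As $u_k$ is independent of $b$ and of $\{k\le\tau\}$, the moment bound following (6) yields
$$\|\Delta_k\|_{L^q}\le C/n.\tag{9}$$

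**The drift.** We continue on $\{k\le\tau\}$. Because $\mathbb E_{k-1}(b^\top u_k)^2=\|b\|^2$, equation (8) and the Cauchy–Schwarz inequality give
$$|\mathbb E_{k-1}\Delta_k|\le\frac1n\left|\mathbb E_{k-1}\left[(d_k-c)(b^\top u_k)^2\right]\right|+\frac{L^3}{n^2}\le\frac Cn\left(\mathbb E_{k-1}(d_k-c)^2\right)^{1/2}+\frac{L^3}{n^2}.$$
Both $d_k$ and $c$ lie in $(0,1]$, so $|d_k-c|\le|1/d_k-1/c|$. By the last identity in (5), this equals $|u_k^\top H_ku_k-\operatorname{tr}R_0|/n$. Hence
$$|d_k-c|\le\frac{|u_k^\top H_ku_k-\operatorname{tr}H_k|}n+\frac{\operatorname{tr}(H_k-R_{k-1})}n+\frac{|\operatorname{tr}(R_{k-1}-R_0)|}n.\tag{10}$$

By (7), the first term has conditional $L^2$ norm at most $L\sqrt{\mu p}/n$. The second equals $c\operatorname{tr}(H_kR_{k-1})/n^2\le pL^2/n^2$. The third equals $n^{-1}|\sum_{j=1}^pS_{k-1}(e_j)|$, a variable that is determined by $u_1,\dots,u_{k-1}$ and has $L^q$ norm at most $(p/n)\,y_{k-1}$. Since $p/n$ is bounded,
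$$\|\mathbb E_{k-1}\Delta_k\|_{L^q}\le\frac Cn\left(n^{-1/2}+y_{k-1}\right).\tag{11}$$

**Summing the steps.** Write
$$S_k(a)=\sum_{j\le k}(\Delta_j-\mathbb E_{j-1}\Delta_j)+\sum_{j\le k}\mathbb E_{j-1}\Delta_j.$$
Bound the first sum by (6) and (9), and the second by (11). Maximizing over $a$ gives
$$y_k\le\frac C{\sqrt n}+\frac Cn\sum_{j<k}y_j,\qquad y_0=0.\tag{12}$$
By induction, $y_k\le Cn^{-1/2}(1+C/n)^k\le Ce^Cn^{-1/2}$.

On $\{\tau=n\}$, (5) shows that $S_n(D^{1/2}w)=\lambda\,w^\top(Q-G)w$. Markov's inequality and Lemma 3.2 now give
$$\mathbb P\left(|w^\top(G-Q)w|>\eta\right)\le\mathbb P(\tau<n)+\left(\frac{y_n}{\lambda\eta}\right)^q=O(n^{-q/2}),$$
uniformly in $w$. ∎

### A.4 Proof of Lemma 3.2

Put $\rho=1/(8\mu)$ and $m=\lfloor n/2\rfloor$. For fixed $s>0$, weak convergence of the ESD gives
$$\phi(s)\to s+\gamma\int\frac{sx}{sx+\lambda}\,dF(x),$$
and this limit tends to zero with $s$. Fix $s>0$ so that $\phi(s)\le\rho^2/48$ for all large $n$. For such $n$ we have $c>s$, by (2).

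It suffices to show that $D+W_m\succeq sI$ with probability $1-O(n^{-q/2})$. Indeed, $H_k^{-1}\succeq(c/2)I$ for $k\le m$, and $H_k^{-1}\succeq D+W_m$ for $k>m$. We can then take $L=2/s$.

**Good datapoints.** For a positive definite $J$, call $u$ *good for $J$* if
$$u^\top J^2u\ge\tfrac12\operatorname{tr}J^2\qquad\text{and}\qquad u^\top Ju\le\rho^{-1}\operatorname{tr}J.$$
By (7), $\mathbb E(u^\top J^2u)^2\le\mu(\operatorname{tr}J^2)^2$. The Paley–Zygmund inequality, $\mathbb P(\xi\ge\mathbb E\xi/2)\ge(\mathbb E\xi)^2/(4\mathbb E\xi^2)$ for $\xi\ge0$, shows that the first condition has probability at least $2\rho$. By Markov's inequality, the second fails with probability at most $\rho$. So $u$ is good with probability at least $\rho$.

**The barrier.** Let
$$M_0=D+sI,\qquad T=n+\operatorname{tr}M_0^{-1}=\frac{n\phi(s)}s,\qquad h=\frac\rho{4T}.$$
We construct positive definite matrices $M_k$, depending on $u_1,\dots,u_k$, with $n+\operatorname{tr}M_k^{-1}\le T$.

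Given such an $M_{k-1}$, we have $M_{k-1}\succeq I/T\succeq2hI$. Thus $J=(M_{k-1}-hI)^{-1}$ satisfies $0\prec J\preceq2M_{k-1}^{-1}$. If $u_k$ is not good for $J$, set $M_k=M_{k-1}$. If it is good, set
$$M_k=M_{k-1}-hI+u_ku_k^\top/n\succ0.$$
In that case $n+u_k^\top Ju_k\le2T/\rho=1/(2h)$, and the Sherman–Morrison formula gives
$$\operatorname{tr}M_k^{-1}=\operatorname{tr}J-\frac{u_k^\top J^2u_k}{n+u_k^\top Ju_k}\le\operatorname{tr}(J-hJ^2)\le\operatorname{tr}\left[J(I+hJ)^{-1}\right]=\operatorname{tr}M_{k-1}^{-1}.$$
This completes the construction.

Let $K$ be the number of good steps among the first $m$. Given the past, each step is good with probability at least $\rho$. Applying (6) to the conditionally centered indicators, and then Markov's inequality, gives $\mathbb P(K<\rho m/2)=O(n^{-q/2})$. Outside this event, since $m\ge n/3$ for $n\ge2$,
$$Kh\ge\frac{\rho n}6\cdot\frac{\rho s}{4n\phi(s)}\ge2s.$$
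By construction, $0\prec M_m\preceq D+W_m+(s-Kh)I$. Therefore $D+W_m\succeq sI$, as required. ∎
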